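# The Exact Tightness of the Refined Subset Bound for Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound algorithms for the submodular knapsack problem (SKP) depend on upper bounds that are both cheap and tight. The refined subset bound is read off a single greedy run. It is known to be at most $2.795$ times the optimum, and at most $1/(1-\mathrm e^{\delta-1})$ times the optimum when no element weighs more than a fraction $\delta$ of the budget. In this paper, we determine its worst-case ratio exactly for every $\delta\in(0,1]$. For unrestricted weights the ratio is $(3+\sqrt5)/2\approx2.618$, and a solution certifying the ratio can be found without further oracle calls. Minimizing over all subsets instead of the greedy ones does not lower the ratio. For small $\delta$, no bound computed from the same greedy run can improve it by more than $O(\delta^2)$.

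## 1 Introduction

Let $\mathcal U$ be a finite universe, let $f:2^{\mathcal U}\to\mathbb R$, and write $f(e|S)=f(S\cup\{e\})-f(S)$. We call $f$ *monotone* if these marginal gains are nonnegative, and *submodular* if they never increase as $S$ grows. In the *submodular knapsack problem* (SKP), the elements have positive weights, and we maximize a monotone submodular $f$ over the sets of weight at most $W$. Budgeted coverage, facility location and influence maximization all take this form.

The approximability of the SKP is well understood. Sviridenko [13] obtained the ratio $1-1/\mathrm e$, which is best possible unless P = NP [3]. The number of oracle calls was later reduced to $O(|\mathcal U|^4)$ [4, 7], and recently to $O(|\mathcal U|^2)$ by Jiang et al. [6], who combine many greedy runs. Among algorithms that use one run, Greedy+Max has ratio $1/2$ [16], and greedy compared with the best singleton has ratio about $0.42944$ [1].

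Exact algorithms [5, 11, 12] need an upper bound at every search node, so they favor bounds that reuse work already done. Hao, Zhou, Xu and Fu [5] build their solver on the *refined subset bound*. It applies a fractional knapsack relaxation at each set visited by the greedy heuristic and keeps the smallest result. Their main theorem bounds the ratio between this bound and the optimum by $1/(1-\mathrm e^{-\tau})$, where $\tau$ is the fraction of the budget filled before the first rejection. If all weights are at most a fraction $\delta$ of the budget, this gives $1/(1-\mathrm e^{\delta-1})$, which diverges as $\delta\to1$.

The same bound was studied earlier by Tang et al. [14], following the single-set bound of Leskovec et al. [10]. Extending an argument of Wolsey [15], they proved the ratio $2.795$ for arbitrary weights [14, Theorem 4.1]. Zhang, Tang and Tang [17] recently gave bounds that dominate it on every instance, and Chakrabarty and Cote [2] gave dual certificates for a cardinality constraint. To our knowledge, the true worst-case ratio of the refined subset bound has remained unknown.

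In this paper, we determine it. Our contributions are as follows.

1. **The exact ratio for every weight limit.** We give an explicit function $R(\delta)$ and prove that the bound is at most $R(\delta)$ times the optimum (Theorem 1). This is strictly smaller than both earlier ratios for every $\delta$; see Table 1. Only the first rejected element has to obey the weight limit. The guarantee is certified by a repair step that makes no oracle call.

2. **Matching instances.** The ratio $R(\delta)$ is approached by weighted coverage functions, even if the bound is minimized over all subsets of the universe (Theorem 5).

3. **First-order optimality among single-run bounds.** As $\delta\to0$,
$$R(\delta)=\frac{\mathrm e}{\mathrm e-1}+\frac{\mathrm e+1}{2(\mathrm e-1)^2}\,\delta+O(\delta^2).$$
The coefficient of $\delta$ is about $0.630$, against $0.921$ in [5]. No bound that uses only the oracle answers of one greedy run has a smaller coefficient (Theorem 7).

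**Table 1.** Worst-case ratio of the refined subset bound to the optimum, rounded to three decimals.

| $\delta$ | $1$ | $0.6$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ |
|---|---|---|---|---|---|---|
| Better of [5] and [14] | 2.795 | 2.795 | 2.541 | 2.055 | 1.895 | 1.685 |
| Exact value $R(\delta)$ | 2.618 | 2.500 | 2.107 | 1.887 | 1.793 | 1.652 |

These results concern the refined subset bound and other bounds with the same information. Dividing the value of an approximate solution by its guarantee gives a different kind of bound. Its ratio is $\mathrm e/(\mathrm e-1)$ with the many runs of [6], and $2$ with Greedy+Max. We do not improve on the former. The ratio $R(\delta)$ is below the latter exactly when $\delta<\sqrt2-1$.

## 2 Notations

We follow the notation of [5]. A search node $T=(S_T,C_T,W_T)$ consists of the selected set, the candidate set and the remaining budget. We write $g(X)=f(S_T\cup X)-f(S_T)$ and $w(X)=\sum_{e\in X}w_e$. A set $X\subseteq C_T$ is *feasible* if $w(X)\le W_T$, and $X_T^*$ is a feasible set maximizing $g$. The *unit gain* of $e$ at $X$ is $g(e|X)/w_e$.

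Candidates heavier than $W_T$ are discarded, as in the reduction rules of [5]. We scale the weights so that $W_T=1$. The letter $\varphi$ denotes $(1+\sqrt5)/2$.

## 3 The General Scheme of Bounding

**The Greedy Primal Heuristic.** GreedyAdd starts from $X_0=\emptyset$. In iteration $i$, it examines a not yet examined candidate of largest unit gain at $X_{i-1}$. It adds this candidate if it fits and rejects it otherwise. The resulting set is $X_i$.

**The Refined Subset Bound.** For $X\subseteq C_T$, let
$$\Lambda(X)=g(X)+\max\Big\{\sum_{e\in C_T}g(e|X)\,x_e:\ \sum_{e\in C_T}w_ex_e\le1,\ 0\le x_e\le1\Big\}.$$
Monotonicity and submodularity give $\Lambda(X)\ge g(X_T^*)$. The refined subset bound is
$$ub_{rs}(T)=f(S_T)+\min_i\Lambda(X_i).$$
If $w(C_T)\le1$, the bound is exact. From now on we assume $w(C_T)>1$.

Let $e_1,\dots,e_p$ be the elements accepted before the first rejection, and let $e_{p+1}$ be the first rejected element. For $i\le p+1$, put
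$$P_i=\{e_1,\dots,e_i\},\qquad w_i=w_{e_i},\qquad v_i=g(e_i|P_{i-1}).$$
For $A\subseteq P_{p+1}$, put $v(A)=\sum_{e_i\in A}v_i$. Submodularity gives $g(A)\ge v(A)$, with equality for $A=P_i$. Since $e_i$ has the largest unit gain at $P_{i-1}$, we have
$$ub_{rs}(T)-f(S_T)\le\Lambda(P_{i-1})\le v(P_{i-1})+\frac{v_i}{w_i}\qquad(1\le i\le p+1).\tag{1}$$

**The Repair Step.** The analyses in [14, 15] take the better of $P_p$ and a singleton, and [5] uses $P_p$ alone. We also allow deletions from the overfull set $P_{p+1}$. Deleting elements to restore feasibility is a familiar device (see, e.g., [8]); what matters here is the choice of deletions. Our *repair sets* are:

- the singleton $\{e_{p+1}\}$;
- $P_{p+1}\setminus\{e_\ell\}$, for $1\le\ell\le p+1$;
- $P_{p+1}\setminus\{e_i:\ell\le i\le p,\ v_i\le v_h\}$, for $1\le\ell,h\le p$.

Let $X^\sharp$ be a feasible repair set maximizing $v$. With running sums, it is found in $O(p^2)$ time and with no oracle call. Thus the asymptotic time per node in [5] is unchanged.

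## 4 Upper Bound Estimation

**The Ratio.** For $k\ge0$, let $a_k$ be the positive root of
$$\sum_{j=0}^k\frac1{a+j}=1,$$
and put $\delta_k=1/a_k$ and $q_k=1+k\delta_k$. The sequence $a_0=1$, $a_1=\varphi$, $a_2\approx2.214$, $a_3\approx2.804$, $a_4\approx3.391,\dots$ increases to infinity.

For $k\ge1$ and $0<\delta\le\delta_k$, define $\omega_1\ge\dots\ge\omega_k$ by
$$\omega_j=\max\Big\{\lambda,\frac{\delta}{1+j\delta}\Big\},\qquad\text{with }\lambda\text{ chosen so that }\sum_{j=1}^k\omega_j=1-\delta.\tag{2}$$
Such a $\lambda$ exists because $\delta\le\delta_k$, and the vector $\omega$ is unique. Put
$$Q_k(\delta)=\prod_{j=1}^k\frac1{1-\omega_j}.$$
We will repeatedly use the telescoping identity
$$\prod_{l=1}^j\Big(1-\frac{\delta}{1+l\delta}\Big)^{-1}=1+j\delta.\tag{3}$$
In particular, $Q_k(\delta_k)=q_k$.

Given $\delta\in(0,1]$, let $k$ be the index with $\delta_{k+1}<\delta\le\delta_k$, and define
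$$Q(\delta)=\begin{cases}q_1,&k=0,\\ \min\{Q_k(\delta),\,q_{k+1}\},&k\ge1,\end{cases}\qquad\qquad R(\delta)=\frac{Q(\delta)}{Q(\delta)-1}.$$
For example, $R(\delta)=\varphi^2=(3+\sqrt5)/2$ when $\delta\ge1/\varphi$. For $\delta_2<\delta\le1/\varphi$, we have $R(\delta)=\max\{1/(1-\delta),\,1+a_2/2\}$.

**Theorem 1.** *Let $\delta\in(0,1]$. If the first element rejected by GreedyAdd has weight at most $\delta W_T$, then*
$$ub_{rs}(T)-f(S_T)\ \le\ R(\delta)\,g(X^\sharp)\ \le\ R(\delta)\,g(X_T^*).$$
*In particular, $ub_{rs}(T)-f(S_T)\le\frac{3+\sqrt5}2\,g(X_T^*)$ at every node.*

Since $P_p$ is a feasible repair set, $g(X^\sharp)\ge g(P_p)$. So the guarantee of [5] also holds with $X^\sharp$, and one may always use the smaller of the two factors.

We need three lemmas. The first locates the roots $a_k$.

**Lemma 2.** *For every $k\ge0$:*

*(a)* $\ \dfrac12-\dfrac{\delta_k}{12}\le a_k-\dfrac{k+1}{\mathrm e-1}\le\dfrac12$;

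*(b)* $\ 0\le q_k-\Big(\mathrm e-\dfrac{\mathrm e+1}2\delta_k\Big)\le\dfrac{\mathrm e-1}{12}\delta_k^2$;

*(c)* $\ q_k<q_{k+1}<\mathrm e$.

*Proof.* Let $a=a_k$ and $c=\frac12-\frac{\delta_k}{12}$. The standard inequalities $1/t\le\coth t\le1/t+t/3$, applied at $t=1/(2x)$, give
$$x-\tfrac12\le\frac1{\mathrm e^{1/x}-1}\le x-c\qquad(x\ge a).$$
Equivalently, $\ln\big(1+\frac1{x-c}\big)\le\frac1x\le\ln\big(1+\frac1{x-1/2}\big)$. Summing over $x=a,\dots,a+k$ yields
$$\ln\Big(1+\frac{k+1}{a-c}\Big)\le1\le\ln\Big(1+\frac{k+1}{a-1/2}\Big),$$
which is (a). Substituting (a) into $q_k=1+(k+1)\delta_k-\delta_k$ gives (b), and (b) gives $q_k<\mathrm e$.

Part (a) also implies
$$0.49\le a_{k+1}-a_k\le\frac1{\mathrm e-1}+\frac{\delta_k}{12}<1.\tag{4}$$
Hence $\delta_{k+1}\ge\delta_k/2$, and $\delta_k-\delta_{k+1}\ge0.49\,\delta_k\delta_{k+1}\ge0.24\,\delta_k^2$. By (b),
$$q_{k+1}-q_k\ge\Big(0.24\cdot\frac{\mathrm e+1}2-\frac{\mathrm e-1}{12}\Big)\delta_k^2>0.\qquad\square$$

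The second lemma compares $Q$ with a smooth function.

**Lemma 3.** *The function $H(z)=(2-\mathrm e^{-z/2})\,\mathrm e^{1-z}$ is decreasing for $z\ge0$, and $Q(\delta)\le H(\delta)$ for $0<\delta\le\delta_1$.*

*Proof.* We have $H'(z)=\mathrm e\,(-2\mathrm e^{-z}+\frac32\mathrm e^{-3z/2})<0$. Substitution into the defining equations shows that $a_2>2.21$, $a_3>2.8$ and $a_4>3.35$. Let $\delta_{k+1}<\delta\le\delta_k$.

Suppose $k=1$. Then $Q(\delta)=\min\{1/\delta,q_2\}$ and $\delta<0.62$. If $\delta\le0.55$, we use $q_2<1.91<1.94<H(0.55)$. Otherwise we use $1/\delta<1.82<1.85<H(0.62)$.

Suppose $k=2$. Then $\delta<0.453$, and $Q(\delta)\le q_3<2.072<2.078<H(0.453)$.

Suppose $k\ge3$. Then $\delta\le\delta_k<0.36$ and $\delta_{k+1}<0.3$. Lemma 2(b) gives $q_{k+1}\le\mathrm e-1.81\,\delta_{k+1}$. By (4), $a_{k+1}\le1/\delta+0.612$, so $\delta_{k+1}\ge\delta/1.2204$. Therefore
$$Q(\delta)\le q_{k+1}\le\mathrm e-1.483\,\delta.$$
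On the other hand, $H'''(z)=\mathrm e\,(-2\mathrm e^{-z}+\frac{27}8\mathrm e^{-3z/2})\ge0$ on $[0,1]$. Taylor's theorem gives
$$H(\delta)\ge\mathrm e\,(1-\delta/2-\delta^2/8)\ge\mathrm e-1.482\,\delta.\qquad\square$$

The third lemma shows that the weights in (2) are extremal.

**Lemma 4.** *Let $k\ge1$, $0\le m\le k$ and $0<z\le\delta\le\delta_k$. Suppose that $1=t_0\le t_1\le\dots\le t_m\le Q_k(\delta)$ and that $t_j\ge1+jz$ for all $j\le m$. Then*
$$z+\sum_{j=1}^m\Big(1-\frac{t_{j-1}}{t_j}\Big)\le1.$$

*Proof.* Let $t_j^*=\prod_{l\le j}(1-\omega_l)^{-1}$, with $\omega$ as in (2). By (3), $Q_k(\delta)=t_k^*\ge1+k\delta$. If $m<k$, append terms equal to $t_k^*$. If $m=k$, raise $t_k$ to $t_k^*$. This preserves the hypotheses and does not decrease the sum. So we may assume $m=k$ and $t_k=t_k^*$.

Put $d_j=\ln(t_j^*/t_j)$, so that $d_0=d_k=0$. Then
$$\frac{t_{j-1}}{t_j}=(1-\omega_j)\,\mathrm e^{d_j-d_{j-1}}\ge(1-\omega_j)(1+d_j-d_{j-1}).$$
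Summation by parts gives
$$\sum_{j=1}^k\Big(1-\frac{t_{j-1}}{t_j}\Big)\le1-\delta+\sum_{j=1}^{k-1}(\omega_j-\omega_{j+1})\,d_j.$$
If $\omega_j>\omega_{j+1}$, then $\omega_l=\delta/(1+l\delta)$ for all $l\le j$. In that case $t_j^*=1+j\delta$, and
$$d_j\le\ln\frac{1+j\delta}{1+jz}\le j(\delta-z).$$
Finally, $\sum_{j<k}j(\omega_j-\omega_{j+1})=\sum_j(\omega_j-\omega_k)\le1$. The sum is therefore at most $1-\delta+(\delta-z)=1-z$. $\square$

**Proof of Theorem 1.** The claim is trivial if $ub_{rs}(T)=f(S_T)$. Otherwise, scale $g$ so that $ub_{rs}(T)-f(S_T)=1$. Put
$$b=1/Q(\delta),\qquad z=w_{p+1},\qquad y_i=1-v(P_i).$$
Since $1/R(\delta)=1-b$, it suffices to prove $v(X^\sharp)\ge1-b$. Suppose instead that every feasible repair set $A$ has $v(A)<1-b$.

Applying this to $P_p$ gives $y_i\ge y_p>b$ for all $i\le p$. Inequality (1) now reads
$$w_i\le u_i:=\frac{v_i}{y_{i-1}}\quad(i\le p),\qquad\qquad v_{p+1}\ge zy_p.\tag{5}$$
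Note that $y_i=(1-u_i)y_{i-1}$ and $0<u_i<1$ for $i\le p$.

The singleton $\{e_{p+1}\}$ is feasible, so $zb<1-b$, that is, $z<Q(\delta)-1$. If $\delta>\delta_1$, this says $z<\delta_1$. Since then $Q(\delta)=q_1=Q(\delta_1)$, we may replace $\delta$ by $\delta_1$. Thus we assume $\delta_{k+1}<\delta\le\delta_k$ with $k\ge1$.

Define
$$D=b-(1-z)y_p.$$
By (5) and $w(P_{p+1})>1$, we have $(1-z)y_p\le\prod_{i\le p+1}(1-w_i)<1/\mathrm e$. Lemma 2(c) gives $b>1/\mathrm e$, so $D>0$.

By (5) again, $v(P_{p+1})\ge1-b+D$. Hence, if $B\subseteq P_p$ has $v(B)\le D$ and $P_{p+1}\setminus B$ is a repair set, this repair set must be infeasible. Consequently,
$$z+\sum_{e_i\in P_p\setminus B}u_i>1.\tag{6}$$
Inequality (6) also holds for $B=\emptyset$, because $P_{p+1}$ is infeasible.

Call $e_i\in P_p$ *small* if $v_i\le D$, and *large* otherwise. We distinguish two cases.

*Case 1: the small elements have total value at most $D$.*

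Then (6) applies with $B$ equal to the set of all small elements. Let $x_1,\dots,x_m$ be the values $v_i$ of the large elements, listed by decreasing index $i$. Put $x_0=zy_p$ and $\beta=(1-z)y_p>0$. We have $\beta+D=b$, and $x_0=D+(y_p-b)>D$. So every $x_j$ is at least $D$. Also $\beta+x_0+\dots+x_m\le1$. Consider
$$F=\sum_{j=0}^m\frac{x_j}{\beta+x_0+\dots+x_j}.$$
The term $j=0$ equals $z$. The term of a large element $e_i$ has denominator at most $y_{i-1}$, so it is at least $u_i$. By (6), $F>1$.

For $s>0$ and $0<x\le x'$,
$$\Big(\frac x{s+x}+\frac{x'}{s+x+x'}\Big)-\Big(\frac{x'}{s+x'}+\frac x{s+x+x'}\Big)=(x'-x)\Big(\frac1{s+x+x'}-\frac s{(s+x)(s+x')}\Big)\ge0.$$
So we can move a smallest $x_j$ to position $0$ by adjacent swaps without decreasing $F$. After doing so, put
$$s_j=\beta+x_0+\dots+x_j,\qquad z'=x_0/s_0,\qquad t_j=s_j/s_0.$$
These quantities have the following properties:

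- $z'\le z$, since the entry in position $0$ has not increased;
- $t_j\ge1+jz'$, since $x_0$ is a smallest entry;
- $t_m\le Q(\delta)$, since $s_m\le1$ and $s_0\ge\beta+D=b$;
- $z'+\sum_{j=1}^m(1-t_{j-1}/t_j)=F>1$.

If $m\le k$, this contradicts Lemma 4, because $Q(\delta)\le Q_k(\delta)$. If $m\ge k+1$, Lemma 2(c) gives
$$1+mz'\le t_m\le q_{k+1}\le q_m=1+m\delta_m.$$
Thus $z'\le\delta_m$ and $t_m\le Q_m(\delta_m)$. This contradicts Lemma 4 applied with $(m,\delta_m)$ in place of $(k,\delta)$.

*Case 2: the small elements have total value greater than $D$.*

Let $\ell$ be the largest index such that the small elements with index at least $\ell$ have total value greater than $D$. Then $e_\ell$ is small. Let $B_1=\{e_\ell\}$, and let $B_2$ consist of the small elements with index greater than $\ell$. Both sets have value at most $D$, and (6) applies to both.

Put $B=B_1\cup B_2$, so that $v(B)>D$. Let $\theta_i=\frac12$ if $e_i\in B$, and $\theta_i=1$ otherwise. Averaging the two instances of (6) gives
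$$\sum_{i=1}^p\theta_iu_i>1-z.\tag{7}$$
Define
$$Y_i=\exp\Big(-\sum_{l\le i}\theta_lu_l\Big),\qquad\sigma_i=\min\{D,\,v(B\cap P_i)\},\qquad c(\sigma)=b\,(1-\mathrm e^{-\sigma/(2b)}).$$
The function $c$ is increasing and concave, with $c'(\sigma)=\frac12(1-c(\sigma)/b)\le\frac12$. We claim that
$$Y_i\ge y_i+c(\sigma_i)\qquad(0\le i\le p).\tag{8}$$
This holds with equality for $i=0$. For the inductive step, write $y=y_{i-1}$ and $\gamma=c(\sigma_{i-1})$. There are three possibilities.

- If $i<\ell$, then $\sigma_i=0$, and $Y_i\ge y\,\mathrm e^{-u_i}\ge y(1-u_i)=y_i$.

- If $i>\ell$ and $e_i\notin B$, then $e_i$ is large and $\sigma_i=\sigma_{i-1}$. We have $\gamma\le D/2\le v_i/2$, so $y+\gamma\le y(1+u_i/2)$. The inequality $1-\mathrm e^{-u}\le u/(1+u/2)$ then gives $(y+\gamma)(1-\mathrm e^{-u_i})\le v_i$. Hence $Y_i\ge(y+\gamma)\mathrm e^{-u_i}\ge y_i+\gamma$.

- If $e_i\in B$, then $y>b$ and the concavity of $c$ give
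$$Y_i\ge(y+\gamma)\Big(1-\frac{u_i}2\Big)=y_i+\gamma+\frac{v_i}2\Big(1-\frac\gamma y\Big)\ge y_i+c(\sigma_{i-1})+v_i\,c'(\sigma_{i-1})\ge y_i+c(\sigma_i).$$

This proves (8). Now $\sigma_p=D$ and $D+(y_p-b)=zy_p\ge zb$. Since $c'\le1$, we obtain
$$Y_p\ge b+(y_p-b)+c(D)\ge b+c(zb)=b\,(2-\mathrm e^{-z/2}).$$
By (7), $Y_p<\mathrm e^{z-1}$. Therefore $Q(\delta)=1/b>H(z)\ge H(\delta)$, which contradicts Lemma 3.

Both cases are impossible, so $g(X^\sharp)\ge v(X^\sharp)\ge1/R(\delta)$. The last assertion of the theorem is the case $\delta=1$. $\square$

## 5 The Tightness of the Guarantee

All instances in this section are root nodes of weighted coverage problems with $W=1$.

**Arbitrary Subsets.** As noted in [5], the best bound of the form $\Lambda(X)$ comes from trying every subset $X$, at exponential cost. In the worst case, this gains nothing.

**Theorem 5.** *For every $\delta\in(0,1]$ and $\varepsilon>0$, there is a weighted coverage instance with all weights at most $\delta W$ and positive optimum such that*
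$$\min_{X\subseteq\mathcal U}\Lambda(X)\ge(R(\delta)-\varepsilon)\,g(X_T^*).$$
*Hence $R(\delta)$ is the exact worst-case ratio of the refined subset bound.*

*Proof.* Let $\delta_{k+1}<\delta\le\delta_k$. Put $(m,z)=(k,\delta)$ if $k\ge1$ and $Q_k(\delta)<q_{k+1}$. Otherwise put $(m,z)=(k+1,\delta_{k+1})$. In both cases $z\le\delta$ and $Q_m(z)=Q(\delta)$. Let $\omega_1,\dots,\omega_m$ be given by (2) for the pair $(m,z)$.

We first check that $\omega_1<z$. This is clear if $\omega_1=z/(1+z)$, which covers the second choice of $(m,z)$. Otherwise all $\omega_j$ equal $(1-\delta)/k$, and we need $1/\delta<k+1$. For $k=1$, this follows from $1/\delta=Q_1(\delta)<q_2<2$. For $k\ge2$, Lemma 2(a) gives $1/\delta<a_{k+1}\le\frac{k+2}{\mathrm e-1}+\frac12<k+1$.

Set $\omega_0=z$. For $0\le j\le m$, define
$$s_j=\prod_{l=j+1}^m(1-\omega_l),\qquad\nu_j=\omega_js_j.$$
Then $s_0=1/Q(\delta)$ and $\sum_{l>j}\nu_l=1-s_j$. By (2) and (3), $\omega_j\ge z/(1+jz)$ and $s_j\ge(1+jz)s_0$. Hence $\nu_j\ge\nu_0$ for every $j$.

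Choose $\eta>0$ with $(1+\eta)\omega_1\le z$, and an integer $N\ge1/\nu_0+1/z+1/\omega_m$. The universe has $N$ elements of each type $j=0,\dots,m$.

- For $j\ge1$, the elements of type $j$ have weight $(1+\eta)\omega_j$. They all cover one common point, of value $(1+\eta)\nu_j$.
- The elements of type $0$ have weight $z$. Each covers its own point, of value $\nu_0$.

Type $0$ is the heaviest. So any $m+1$ elements covering distinct points weigh at least $z+(1+\eta)(1-z)>1$. A feasible set therefore covers at most $m$ points, and
$$g(X_T^*)\le(1+\eta)\sum_{j=1}^m\nu_j=\frac{1+\eta}{R(\delta)}.$$

Now let $X\subseteq\mathcal U$ be arbitrary. Suppose that $X$ misses some type $j\ge1$, and take the largest such $j$. Then $g(X)\ge1-s_j$. The elements of type $j$ have unit gain $s_j$ and total weight at least $1$, so $\Lambda(X)\ge1$.

Otherwise $g(X)\ge1-s_0$. If $X$ has at least $1/\nu_0$ elements of type $0$, then $g(X)\ge1$. If not, the remaining elements of type $0$ have unit gain $s_0$ and total weight at least $1$. Either way $\Lambda(X)\ge1$. Taking $\eta$ small proves the theorem. $\square$

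**Corollary 6.** *The function $R$ is nondecreasing. For $0<\delta<1$,*
$$\frac{\mathrm e}{\mathrm e-1}<R(\delta)<\frac1{1-\mathrm e^{\delta-1}}.$$
*Moreover, $R(\delta)=\frac{\mathrm e}{\mathrm e-1}+\frac{\mathrm e+1}{2(\mathrm e-1)^2}\delta+O(\delta^2)$ as $\delta\to0$.*

*Proof.* By Theorems 1 and 5, $R(\delta)$ is a supremum over a class of instances that grows with $\delta$. So $R$ is nondecreasing.

The lower bound follows from $Q(\delta)<\mathrm e$. For the upper bound, take $(m,z)$ as in the preceding proof. Then $Q(\delta)=\prod_{j=1}^m(1-\omega_j)^{-1}>\mathrm e^{1-z}\ge\mathrm e^{1-\delta}$.

Finally, let $\delta_{k+1}<\delta\le\delta_k$ with $k\ge1$. Monotonicity gives $q_k=Q(\delta_k)\le Q(\delta)\le q_{k+1}$. By (4), $\delta_k-\delta_{k+1}=O(\delta^2)$. Lemma 2(b) now yields $Q(\delta)=\mathrm e-\frac{\mathrm e+1}2\delta+O(\delta^2)$, and the expansion follows from $R=1+1/(Q-1)$. $\square$

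Thus the constant $\mathrm e/(\mathrm e-1)$ stated in [5] for small weights is reached only in the limit. The threshold $\sqrt2-1$ in the introduction follows from monotonicity and the formula $Q_2(\delta)=4/(1+\delta)^2$, which holds for $\delta\le\sqrt2-1$, together with $q_3>2$.

**Other Bounds from the Same Run.** A *single-run bound* is a rule that receives the weights, the budget, the sets $X_i$ of GreedyAdd, and all values $g(X_i\cup\{e\})$. It must return a number that is at least $g(X_T^*)$ on every instance. Its running time is unrestricted.

Examples include the refined subset bound and its variant with exactly solved integer knapsacks. Another is the linear program of [17] that couples the marginal-gain inequalities of all the sets $X_i$. The slicing and removing bounds of [17] make further oracle calls and are not covered.

**Theorem 7.** *There is an absolute constant $C$ such that, for all sufficiently small $\delta$, every single-run bound is at least $(R(\delta)-C\delta^2)\,g(X_T^*)$ on some weighted coverage instance with positive optimum and all weights at most $\delta W$.*

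*Proof.* We adapt the folklore row-and-column example for greedy coverage. Let $a=\lceil1/\delta\rceil$, and let $k$ be the smallest index with $a_k>a$. By (4), $a_k\le a+1$. Put $r=a_k+k$ and $\mu=(1+\delta^2)/r$. Since $k/r=1-1/q_k<1-1/\mathrm e$, we have $k\mu<1$ for small $\delta$.

The points form a grid with $k+1$ rows and $a$ columns. Each of the first $k$ rows has total value $\mu$, and the last row has total value $1-k\mu$. The value of each row is spread evenly over the columns.

For $i\le k$, the element $c_i$ covers row $i$ and has weight $1/(r-i+1)$. These weights sum to $1-\delta_k$. There are also elements $o_1,\dots,o_a$, each of weight $1/a>\delta_k$. All weights are at most $\delta$. In the first instance, $o_l$ covers column $l$. In the second instance, every $o_l$ covers column $1$.

Suppose that $c_1,\dots,c_{i-1}$ have been selected, with $i\le k$. The unit gain of $c_i$ is $(1+\delta^2)(1-(i-1)/r)$. This exceeds the unit gain of every later $c_j$, and also the unit gain $1-(i-1)\mu$ of every $o_l$. Hence, in both instances, GreedyAdd accepts $c_1,\dots,c_k$ and then rejects every $o_l$.

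All values $g(X_i\cup\{e\})$ agree in the two instances, so a single-run bound returns the same number on both. This number is at least $1$, because $\{o_1,\dots,o_a\}$ is feasible and has value $1$ in the first instance.

In the second instance, a set with no $o_l$ has value at most $k\mu$. A feasible set containing some $o_l$ must omit some $c_i$. Its value is at most
$$\frac1a+\Big(1-\frac1a\Big)(k-1)\mu\le(1+\delta^2)\Big(\frac{k-1}r+\frac{a_k+1}{ar}\Big)\le(1+\delta^2)\,\frac{k+2/a}r.$$
By Lemma 2(a), $k=\Theta(1/\delta)$. The ratio on the second instance is therefore at least
$$\frac r{(1+\delta^2)(k+2/a)}=\frac rk-O(\delta^2).$$
Finally, $r/k=q_k/(q_k-1)=R(\delta_k)$ and $\delta_k=\delta+O(\delta^2)$. Corollary 6 gives $r/k=R(\delta)+O(\delta^2)$. $\square$

## 6 Conclusion and Discussion

We determined the worst-case ratio of the refined subset bound for every limit on the element weights. The ratio ranges from $\mathrm e/(\mathrm e-1)$, in the limit of vanishing weights, to $(3+\sqrt5)/2$. It is certified by a repair step that needs no oracle call. The guarantee also carries over to any bound that dominates $ub_{rs}$, such as the multi-set bounds of [17].

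For large weights, the refined subset bound is not the best single-run bound, since Greedy+Max gives the ratio $2$. The best single-run ratio for a fixed $\delta$ remains open beyond the first-order term found here. We have not tested the repair step experimentally, and it would be useful to know whether it reduces the size of the search tree in practice. Guessing elements in advance improves greedy approximation ratios [4, 7, 9, 13], so it is also natural to ask how the worst-case gap shrinks under branching.
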